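\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\MEP}{MEP}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\RM}{RM}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cW{\mathcal{W}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Symmetry forces the all-or-nothing transition\\ at every sublinear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian additive model with a signal drawn uniformly from a
binary linear code whose dimension is sublinear in its length. For transitive
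codes, we prove that the minimum mean-square error (MMSE) has an
\emph{all-or-nothing} (AoN) transition at the entropy threshold if and only if
few pairs of coordinates are strongly correlated under the posterior. Double
transitivity alone therefore forces AoN, however fast the rate vanishes. Under a
mild distance condition it also forces a strict AoN transition for the
\emph{maximum-likelihood estimator} (MLE). We further show that Reed--Muller and
BCH codes of every vanishing rate achieve capacity, up to a factor $1+o(1)$ and
in block error, on all binary memoryless symmetric channels. For Reed--Muller
codes of length $2^m$ and degree $\gamma m$, $\gamma<1/2$, on the binary
symmetric channel, this was known for $\gamma\le1/70$. The proof combines (i) an
extrapolation that turns a weak extra observation into one of constant strength,
(ii) a rigidity property of two posterior samples, and (iii) a differential
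inequality that makes a vanishing MMSE polynomially small.
\end{abstract}

\section{Introduction}
How much noise a high-dimensional signal can tolerate is a basic question of
statistics and of information theory. In dense models the answer is gradual:
there is a whole range of signal strengths in which part of the signal can be
estimated and the rest cannot. When the entropy of the signal is sublinear in
the dimension, this range often disappears. The optimal error then drops from its
trivial value to zero at one point, which is called the \emph{all-or-nothing}
phenomenon (AoN).

AoN is usually proved by a computation specific to the prior, such as a large
deviation bound on the overlap of two independent signals. Corinzia, Penna,
Szpankowski and Buhmann \cite{CPSB} asked for a general theory. They also showed
how a rate of decay for the minimum mean-square error (MMSE) carries the
transition over to the maximum-likelihood estimator (MLE). We develop such a
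theory for symmetric \emph{linear priors}, that is, uniform distributions on
subgroups of $\{\pm1\}^n$. The class contains Rademacher matrix-PCA and
tensor-PCA, where AoN fails, as well as the classical algebraic codes, whose
overlap distributions are largely unknown.

\subsection{Contribution}
Let $n$ be the length of the code and $K$ its dimension. Our only assumptions on
their sizes are $K\to\infty$ and $K=o(n)$.
\begin{itemize}
\item Theorem~\ref{th:char} characterizes AoN for all transitive linear priors.
The transition can fail only in the way it fails for Rademacher tensor-PCA: a
coordinate keeps a posterior correlation of constant size with $\Omega(n/K)$
others.
\item Theorem~\ref{th:sym} deduces AoN from a condition on the symmetry group
alone, at a scale that cannot be lowered. Every doubly transitive code satisfies
it. For these codes the MMSE above the threshold is $K^{-\Omega(1)}$.
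\item Theorem~\ref{th:mle} extends the recovery regime to all binary memoryless
symmetric channels and, under a mild distance condition, to the MLE.
Theorem~\ref{th:rm} shows that Reed--Muller and BCH codes achieve capacity at
\emph{every} vanishing rate. This settles the low-rate side of the capacity
problem for Reed--Muller codes studied in \cite{ASW,SS}.
\end{itemize}

\subsection{Related work}
AoN was found in sparse linear regression \cite{GZ,RXZ}, and later in sparse
matrix-PCA \cite{BMR} and in planted subgraph models \cite{MNSSZ,HL}. For a
uniform prior on $M$ unit vectors, Niles-Weed and Zadik \cite{NZ} proved AoN when
two independent signals satisfy
\begin{equation}\label{eq:overlap}
\P[\langle X,X'\rangle\ge t]\le M^{-2t/(1+t)+o(1)},\qquad t\in[0,1].
\end{equation}
A quantitative version of this result gives a weak AoN transition for the MLE in
very sparse tensor-PCA \cite{CPSB}. We use no overlap estimate, and
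\eqref{eq:overlap} is false for some of the priors that we treat
(Section~\ref{sec:app}).

The idea that symmetry gives a sharp threshold, which an area theorem then
locates, is due to Kudekar et al.\ \cite{KKMPSU}. They proved that doubly
transitive codes of constant rate achieve the capacity of the erasure channel.
Reed--Muller codes of constant rate achieve the capacity of all symmetric
channels \cite{RP,AS}, and on the erasure channel their gap to capacity is
$n^{-1/2+o(1)}$ \cite{Scaling}. At a vanishing rate $R=K/n$ the gap has to be
$o(R)$. The threshold theorem \cite{FK} behind \cite{KKMPSU} bounds the relative
width of the transition by $O(\log(1/R)/\log n)$, so it gives no sharp threshold
at polynomially small rates, even for erasures. Weight enumerator bounds show that
$\RM(r,m)$ achieves the capacity of the binary symmetric channel for $r=o(m)$
\cite{ASW} and for $r\le m/70$ \cite{SS}. We know of no earlier result of this
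kind for $r=\gamma m$ with $1/70<\gamma<1/2$.

Theorem~\ref{th:char} is in the spirit of Friedgut's principle that coarse
thresholds have local causes \cite{Fr}. Several of our tools have precedents.
Lemma~\ref{le:coord} is a limiting form of the decompositions of Gaussian
polynomials by Kane \cite{Kane} and by De and Servedio \cite{DS}, which are
related to the fourth moment theorem \cite{NuP}. Approximate inversion of noise by
signed combinations, as in Lemma~\ref{le:emul}, is familiar from population
recovery \cite{MS}. The passage from bit error to block error follows
\cite{CPSB,KKMPU}.

\section{Setting}
The observation is
\begin{equation}\label{eq:model}
Y=\sqrt{\lambda}\,X+Z,
\end{equation}
where $X$ is a random unit vector in $\R^n$, the noise $Z$ is an independent
standard Gaussian vector, and $\lambda$ is the signal-to-noise ratio (snr). We
write $\circ$ for the entrywise product and $\one$ for the all-ones vector.
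Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or
tensor.

\begin{definition}
A \emph{linear code} of dimension $K$ is a subgroup $\cC$ of
$(\{\pm1\}^n,\circ)$ with $M=2^K$ elements. Its \emph{linear prior} is the law of
$X=x/\sqrt n$ with $x$ uniform on $\cC$. The automorphisms of $\cC$ are the
coordinate permutations that preserve it. The code, or the prior, is
\emph{transitive} (\emph{doubly transitive}) if the automorphisms act
transitively on the coordinates (on the ordered pairs of distinct coordinates).
\end{definition}

Throughout, we consider a sequence of transitive codes with
\[
K\to\infty,\qquad K=o(n),\qquad\text{and we set}\quad\lambda_n=2\log M .
\]
Let $\MMSE_n(\lambda)=\E\|X-\E[X|Y]\|^2$. Let $\MEP_n(\lambda)$ be the minimum of
$\P[\hat X(Y)\ne X]$ over all estimators. Since the prior is uniform, the MLE
attains this minimum.

\begin{definition}
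The MMSE satisfies \emph{AoN} if, for every constant $\beta\neq1$,
\[
\lim_{n\to\infty}\MMSE_n(\beta\lambda_n)=
\begin{cases}1&\beta<1,\\0&\beta>1.\end{cases}
\]
The MLE satisfies \emph{strict AoN} if the same limits hold for $\MEP_n$.
\end{definition}

It is convenient to write \eqref{eq:model} as $Y=sx+Z$, with \emph{amplitude}
$s=\sqrt{\lambda/n}$, and to set
\[
h(s)=\MMSE_n(ns^2),\qquad \mu^s(y)=\E[x|Y=y],\qquad
\kappa_j(s)=\E\big[\Cov(x_1,x_j|Y)^2\big].
\]
By Lemma~\ref{le:basic}, the numbers $\kappa_j\in[0,1]$ determine the slope of
the MMSE:
\begin{equation}\label{eq:slope}
-\frac{d}{d\beta}\MMSE_n(\beta\lambda_n)
=\frac{\lambda_n}{n}\sum_{j=1}^n\kappa_j\Big(\sqrt{\beta\lambda_n/n}\Big).
\end{equation}
The Gaussian noise operator is
$T_\rho g(y)=\E\, g(\rho y+\sqrt{1-\rho^2}\,Z)$. Norms $\|g\|_p$ and means $\E g$
of functions refer to the standard Gaussian measure. For a tuple or set $S$ of
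coordinates, $x_S=\prod_{j\in S}x_j$ and $\partial_S=\prod_{j\in S}\partial_j$,
with multiplicities.

\section{All-or-nothing phenomenon for linear priors}\label{sec:aon}
By \eqref{eq:slope}, the MMSE decreases at a finite nonzero speed when
$\sum_j\kappa_j$ has order $n/K$. A priori, this could come from about $n/K$ terms
of constant size, or from many more small terms. We show that small terms alone
cannot produce a gradual transition.

\begin{definition}
Let $N_n(\eta,\beta)$ be the number of coordinates $j$ with $\kappa_j\ge\eta$ at
snr $\beta\lambda_n$. The prior is \emph{decorrelated} if, for each $\eta>0$, the
function $\beta\mapsto\frac Kn N_n(\eta,\beta)$ tends to zero in Lebesgue measure
on bounded intervals.
\end{definition}

\begin{theorem}\label{th:char}
The MMSE of a transitive linear prior satisfies AoN if and only if the prior is
decorrelated.
\end{theorem}

\begin{proof}
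If AoN holds, the integral of \eqref{eq:slope} outside any neighbourhood of
$\beta=1$ tends to zero. Hence the prior is decorrelated.

The converse rests on the following claim. Let $s_0=s_0(n)>0$, let $q>0$ be a
constant, and let $J=J_n\subset[n]$. Suppose that
\begin{equation}\label{eq:hyp}
h(s_0)\le1-q,\qquad s_0^2|J|\to0,\qquad\max_{j\notin J}\kappa_j(s_0)\to0 .
\end{equation}
Then
\begin{equation}\label{eq:claim}
h((1+\epsilon)s_0)\to0\qquad\text{for every constant }\epsilon>0 .
\end{equation}
To prove it, fix $\rho,a\in(0,1)$ with $\sqrt{1+a^2}/\rho\le1+\epsilon$. Put
$s=s_0/\rho$ and $Y=sx+Z$. The next five lemmas assume \eqref{eq:hyp} and are
proved in Appendix~\ref{app:aon}. The first provides a smooth estimator of $x_1$
that depends little on any one coordinate.

\begin{lemma}\label{le:smooth}
There is a smooth $G\colon\R^n\to[-1,1]$ with $G(c\circ y)=c_1G(y)$ for all
$c\in\cC$ and with the following properties. The function $F(z)=G(s\one+z)$ equals
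$T_\rho g$ for some $|g|\le1$, and $\liminf\E F\ge q$. For every fixed $k\ge0$,
\[
\sup_y\|\nabla^kG(y)\|=O(1),\qquad
\max_j\E\|\nabla^k\partial_jF\|^2=o(s^2).
\]
\end{lemma}

A fresh observation of comparable amplitude has vanishing snr in each coordinate.
Once partial recovery is possible, however, it can be processed into a bounded and
almost unbiased measurement of every coordinate.

\begin{lemma}\label{le:emul}
Fix $a',\eta\in(0,1)$. Let $Y^*=a'sx+Z^*$, where $Z^*$ and $Z^{**}$ are fresh
independent standard Gaussian vectors. There are a constant $\Lambda\ge1$, not
depending on $n$, and a function $\xi=\xi(Y,Y^*,Z^{**})\in[-\Lambda,\Lambda]^n$
such that
\[
\E\big(\E[\xi_j|x,Y]-x_j\big)^2\le\eta^2\qquad\text{for all }j .
\]
For fixed $(x,Y)$, the map $(Z^*,Z^{**})\mapsto\xi$ is $(\Lambda/s)$-Lipschitz.
\end{lemma}

Now let $\tilde Y=asx+\tilde Z$ be a second observation with independent noise,
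and draw $x'$ from the posterior given $(Y,\tilde Y)$. The triples
$(x,Y,\tilde Y)$ and $(x',Y,\tilde Y)$ have the same law. In particular, each of
\[
U=x\circ Y-s\one,\qquad U'=x'\circ Y-s\one
\]
is a standard Gaussian vector. Lemma~\ref{le:smooth} gives
$x_1F(U)=G(Y)=x_1'F(U')$. With Lemma~\ref{le:emul}, this identity extends to all
derivatives in deterministic directions.

\begin{lemma}\label{le:lln}
Fix $k\ge0$. Let $A=A_n$ be deterministic tensors of order $k$ with $\|A\|=O(1)$,
and let $V=\langle A,\nabla^kF\rangle$. Then, in mean square,
\[
x_1V(U)-x_1'V(U')\to0,\qquad
\big\|x_1\,x\circ\nabla V(U)-x_1'\,x'\circ\nabla V(U')\big\|\to0 .
\]
\end{lemma}

Given both $x$ and $x'$, the observations have a strongly log-concave law, and a
symmetry of this law exchanges $U$ and $U'$. This yields the following inequality.

\begin{lemma}\label{le:poinc}
For every polynomial $p$ on $\R^n$,
\[
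\E\big(p(U')-p(U)\big)^2\le\E\big\|x'\circ\nabla p(U')-x\circ\nabla p(U)\big\|^2 .
\]
\end{lemma}

These two lemmas are in conflict unless $x_1=x'_1$. In the limit, $F$ is an
analytic function of countably many Gaussian polynomials. By Lemma~\ref{le:lln},
the right side of Lemma~\ref{le:poinc} vanishes for the polynomials on which $F$
actually depends. So $F(U')=F(U)$ in the limit, whereas $F(U')=-F(U)$ when
$x_1\ne x_1'$. The proof of the next lemma makes this precise.

\begin{lemma}\label{le:rigid}
$\P[x_1\ne x_1']\to0$.
\end{lemma}

The pair $(Y,\tilde Y)$ is equivalent to one observation of amplitude
$s\sqrt{1+a^2}\le(1+\epsilon)s_0$, and
$\P[x_1\ne x_1']=\frac12h(s\sqrt{1+a^2})$. This proves \eqref{eq:claim}.

Suppose now that the prior is decorrelated. Every subsequence has a further
subsequence with two properties. First, by Helly's theorem,
$\MMSE_n(\beta\lambda_n)$ converges for every $\beta$ to a nonincreasing function
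$e(\beta)$. Second, for almost every $\beta$ we have
$\frac KnN_n(\eta,\beta)\to0$ for all $\eta>0$. If such a $\beta$ has
$e(\beta)<1$, then \eqref{eq:hyp} holds with $ns_0^2=\beta\lambda_n$ and
$J=\{j:\kappa_j\ge\eta_n\}$, where $\eta_n\to0$ slowly enough. By
\eqref{eq:claim}, $e$ vanishes on $(\beta,\infty)$. Hence $e$ equals $1$ below
some $\beta_c\in[0,\infty]$ and $0$ above it. The I-MMSE relation gives, at snr
$\beta\lambda_n$,
\[
\frac{I(x;Y)}{\log M}=\int_0^\beta\MMSE_n(t\lambda_n)\,dt\to\min(\beta,\beta_c).
\]
The left side is at most $1$, so $\beta_c\le1$. For $\beta>\beta_c$ it tends to
$1$ by Lemma~\ref{le:basic}(c). Therefore $\beta_c=1$.
\end{proof}

Decorrelation can be read off from the automorphism group.

\begin{theorem}\label{th:sym}
Consider a transitive linear prior, and the orbits of the group of automorphisms
that fix coordinate $1$.
\begin{enumerate}
\item[(i)] Suppose that all but $o(n/K)$ coordinates lie in orbits of size at
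least $\omega_n\,n/K$, where $\omega_n\to\infty$. Then the MMSE satisfies AoN.
\item[(ii)] If the prior is doubly transitive, the MMSE satisfies AoN. Moreover,
for each $\beta>1$ there is $b=b(\beta)>0$ with
$\MMSE_n(\beta\lambda_n)\le K^{-b}$ for all large $n$.
\end{enumerate}
\end{theorem}

No constant can replace $\omega_n$ in (i). In Rademacher tensor-PCA of fixed order
$d\ge2$, the coordinates are $x_e=\prod_{i\in e}\sigma_i$, where $e$ ranges over
the $d$-subsets of $[N]$ and $\sigma$ is uniform on $\{\pm1\}^N$. Here $K\sim N$.
Only $O(n/N^2)$ subsets meet a given one in two or more points, and all others lie
in orbits of size at least $(d^2-o(1))n/K$. Yet, even given
$\sigma_2,\dots,\sigma_N$, the sign $\sigma_1$ is seen at snr
$\beta\lambda_nd/N=O(1)$. So the MMSE does not vanish for any $\beta$.

\begin{proof}
The value $\kappa_j$ is constant on each orbit. On the large orbits, therefore,
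$\kappa_j\le\omega_n^{-1}\frac Kn\sum_i\kappa_i$. By \eqref{eq:slope}, the
integral of this bound over $\beta$ is at most $1/\omega_n$. Thus the prior is
decorrelated, and Theorem~\ref{th:char} gives (i). A doubly transitive code has
orbits of sizes $1$ and $n-1$, so (i) applies to it.

For the rate of decay, set $\ell(s)=\log(1/h(s))$. The following inequality is
proved in Appendix~\ref{app:aon}.

\begin{lemma}\label{le:diff}
There are absolute constants $b_0,\ell_0,K_0>0$ with the following property. For
each doubly transitive code with $K\ge K_0$ there is a set $B\subset(0,\infty)$
with $\int_Bds/s\le2K^{-1/10}$ such that
\[
s\,\ell'(s)\ge b_0\min\{\ell(s)^{3/2},\log K\}
\]
whenever $s\in[\sqrt{K/n},1/6]\setminus B$ and
$\ell_0\le\ell(s)\le\frac1{50}\log K$.
\end{lemma}

Let $ns_1^2=\sqrt\beta\lambda_n$ and $ns_2^2=\beta\lambda_n$. By (i),
$\ell(s_1)\to\infty$. If $\ell(s_2)\ge\frac1{50}\log K$, there is nothing to
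prove. Otherwise the lemma applies on $[s_1,s_2]\setminus B$. There the
nondecreasing function $\ell/\log K-2\ell^{-1/2}$ has derivative at least $b_0$
with respect to $\log s$. Integration gives
$\ell(s_2)/\log K\ge\frac{b_0}{4}\log\beta-o(1)$.
\end{proof}

\section{Maximum-likelihood estimation}\label{sec:mle}
We now pass to exact recovery. At vanishing capacity the Gaussian channel is
asymptotically the least favourable symmetric channel, so we can treat all these
channels together.

\begin{definition}
A \emph{binary memoryless symmetric} (BMS) channel $W$ is given, up to
equivalence, by the law of a reliability $t\in[0,1]$. Independently for each
coordinate, it outputs $t$ and a sign that equals $x_j$ with probability
$(1+t)/2$. Its capacity is $C(W)=\E\chi(t)$, where
$\chi(t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}$. A sequence of codes \emph{achieves
capacity} if the error probability of the MLE tends to zero on every sequence of
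BMS channels such that
\begin{equation}\label{eq:cap}
nC(W_n)\ge\beta\log M\qquad\text{for some constant }\beta>1 .
\end{equation}
\end{definition}

This is the notion of capacity at low rates used in \cite{ASW,SS}. It includes the
erasure channel and the binary symmetric channel. It also includes
\eqref{eq:model} above the threshold, since that channel has capacity
$(1+o(1))s^2/2$ as $s\to0$. Let $d_{\min}$ be the minimum Hamming distance of
$\cC$.

\begin{theorem}\label{th:mle}
For doubly transitive codes on channels satisfying \eqref{eq:cap}, the optimal bit
error probability is $K^{-\Omega(1)}$. If also $n/d_{\min}=K^{o(1)}$, then the
codes achieve capacity, and the MLE satisfies strict AoN in \eqref{eq:model}.
\end{theorem}

\begin{proof}
We use two lemmas, proved in Appendix~\ref{app:mle}. The first transfers
Theorem~\ref{th:sym}(ii) to a general channel. The weight $w(c)$ is the number of
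entries of $c$ equal to $-1$.

\begin{lemma}\label{le:transfer}
Let the codes be doubly transitive, assume \eqref{eq:cap}, and draw $x'$ from the
posterior given the output of $W_n$. There is $b'=b'(\beta)>0$ such that, for
large $n$, all $j$ and all $c\in\cC$,
\[
\P[x_j'\ne x_j]\le K^{-b'},\qquad
\P[x'=c\circ x]\le\exp\Big(-\frac{K\,w(c)}{2n}\Big).
\]
\end{lemma}

The first bound is the statement on bit error. The MLE errs with probability at
most $\P[x'\ne x]$. By Markov's inequality, this is at most $(n/d_{\min})K^{-b'}$,
which tends to zero. The regime $\beta<1$ is the classical strong converse.

\begin{lemma}\label{le:converse}
For uniform priors on $M\to\infty$ unit vectors and $\beta<1$, we have
$\MEP_n(\beta\lambda_n)\to1$.
\end{lemma}

The two regimes together give strict AoN.
\end{proof}

\subsection{Application to Reed--Muller and BCH codes}\label{sec:app}
Let $n=2^m$. The code $\RM(r,m)$ consists of the vectors
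$((-1)^{f(v)})_{v\in\mathbb F_2^m}$, where $f$ is a polynomial of degree at most
$r$. It has $K=\sum_{i\le r}\binom mi$ and $d_{\min}=2^{-r}n$. By BCH codes we
mean extended primitive narrow-sense binary BCH codes. Both families are doubly
transitive \cite{MacS}.

Condition \eqref{eq:overlap} fails for $\RM(\gamma m,m)$ when $1/3<\gamma<1/2$.
Indeed, there are $M^{\gamma+o(1)}$ codewords with $f=v_1\tilde f(v_2,\dots,v_m)$,
and at least half of them have overlap at least $1/2$ with $\one$.

\begin{theorem}\label{th:rm}
Every sequence of Reed--Muller codes or BCH codes with $K\to\infty$ and $K=o(n)$
achieves capacity, and its MLE satisfies strict AoN in \eqref{eq:model}.
\end{theorem}

\begin{proof}
Consider a BCH code of designed distance $\Delta\le d_{\min}$. If $\Delta>n/4$,
Theorem~\ref{th:mle} applies. Suppose $\Delta\le n/4$. The dimension $K$ is the
number of $m$-bit strings all of whose rotations represent integers at least
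$\Delta$. Strings without two cyclically adjacent zeros qualify, so
$K\ge2^{\lfloor m/2\rfloor}$. Also $n-1-K\le m\Delta$, so
$n/d_{\min}=O(m)=K^{o(1)}$. Theorem~\ref{th:mle} applies again.

For Reed--Muller codes the distance condition may fail, and we count the words of
small weight.

\begin{lemma}[Theorem 1.2 of \cite{SS}]\label{le:ss}
Let $\gamma=r/m<1$. For each integer $i\ge1$, the number $W_i$ of words of
$\RM(r,m)$ of weight at most $2^{-i}n$ satisfies
\[
\log_2W_i\le O(m^4)+17\Big(\frac{i}{1-\gamma}
+\frac{2-\gamma}{(1-\gamma)^2}\Big)\gamma^{i-1}K .
\]
\end{lemma}

Let $i_0=\lfloor\frac{b'}2\log_2K\rfloor$. Lemma~\ref{le:transfer}, Markov's
inequality and a union bound give
\begin{equation}\label{eq:union}
\P[x'\ne x]\le K^{-b'/2}+\sum_{i=i_0}^{r}W_i\exp(-K2^{-i-2}).
\end{equation}
For $r\le4$ the sum is eventually empty, so assume $r\ge5$. Since the rate
vanishes, $1-2\gamma\ge m^{-1/2}$ for large $m$. Lemma~\ref{le:ss} then gives
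\[
\log W_i=O\big(m^4+i(2\gamma)^{i-1}K2^{-i}\big).
\]
Both terms are $o(K2^{-i})$, uniformly over $i_0\le i\le r$. For the first,
$K2^{-i}\ge\binom mr2^{-r}=\Omega(m^5)$, by log-concavity in $r\in[5,m/2]$. For
the second, $i_0\to\infty$ suffices when $\gamma\le1/4$. When $\gamma>1/4$ we have
$K\ge2^{m/4}$, so $i_0=\Omega(m)$ and $i(2\gamma)^{i-1}\le me^{-\Omega(\sqrt m)}$.
The sum in \eqref{eq:union} is therefore at most $m\exp(-K2^{-r-3})\to0$.
Lemma~\ref{le:converse} covers $\beta<1$.
\end{proof}

\section{Conclusion}
For transitive linear priors of sublinear dimension, strong pairwise correlation
under the posterior is the only obstruction to AoN. Enough symmetry rules it out,
and double transitivity also gives the recovery rate needed to analyse the MLE.
This determines the decoding threshold of Reed--Muller and BCH codes at all
vanishing rates.

Three questions remain. The proof of Theorem~\ref{th:char} uses compactness and
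gives no bound on the width of the transition. We do not know whether the distance
condition in Theorem~\ref{th:mle} can be dropped for all doubly transitive codes.
Finally, the results are statistical and do not provide efficient estimators.

\appendices
\section{Postponed proofs of Section~\ref{sec:aon}}\label{app:aon}

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
Let $\bar\mu(y)$ be the average of $\mu_1^{s_0}(y)$ when the coordinates in $J$
are replaced by independent standard Gaussians. Then
$\bar\mu(c\circ y)=c_1\bar\mu(y)$ for $c\in\cC$. This replacement changes the law
of $(x,s_0x+Z)$ by at most $\tau=s_0\sqrt{|J|}/2\to0$ in total variation. Put
$g(z)=\bar\mu(s_0\one+z)$. By Lemma~\ref{le:basic}(a) and Jensen's inequality,
\[
\E g\ge q-2\tau,\qquad
\|\partial_jg\|_2^2\le s_0^2\,(\kappa_j(s_0)+\tau)\quad(j\notin J),
\]
and $\partial_jg=0$ for $j\in J$. Take $G=T_\rho\bar\mu$, so that $F=T_\rho g$.
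Gaussian integration by parts and Bessel's inequality give
$\|\nabla^kG(y)\|^2\le k!\,(\rho^2/(1-\rho^2))^k$. The Hermite expansion gives
$\E\|\nabla^k\partial_jF\|^2\le\sup_{i\ge0}\big((i+1)^k\rho^{2i}\big)
\|\partial_jg\|_2^2=o(s^2)$, uniformly in $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:emul}]
Take $u$ from Lemma~\ref{le:lip} at amplitude $s$, with
$\delta=\min(1-\rho,q/4)$. It is $O(1/s)$-Lipschitz. The functions
$v_j(z)=u_j(s\one+z)$ have a common mean $q'\ge q/2$. For $\theta\in(1-a'^2,1)$
define
\[
Y^\theta=\theta Y+\frac{1-\theta}{a'}Y^*
+\Big(1-\theta^2-\frac{(1-\theta)^2}{a'^2}\Big)^{1/2}Z^{**}.
\]
This equals $sx+\theta Z$ plus independent Gaussian noise of variance
$1-\theta^2$. Hence
\[
\E[u_j(Y^\theta)|x,Y]=x_j\,(T_\theta v_j)(x\circ Z).
\]
We extrapolate to $\theta=0$. The sequences $(\theta^i)_{i\ge0}$ with
$\theta\in(1-a'^2,1)$ span a dense subspace of $c_0$, the space of sequences
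tending to zero. Indeed, a summable sequence that annihilates them defines a power
series vanishing on an interval, so it is zero, and the Hahn--Banach theorem
applies. Thus there are finitely many such $\theta_l$ and reals $\nu_l$, depending
only on $a',\eta,q$, with
\[
\sup_{i\ge0}\Big|\sum_l\nu_l\theta_l^{\,i}-1_{\{i=0\}}\Big|\le\frac{\eta q}{2}.
\]
Since $T_\theta$ multiplies the Hermite terms of degree $i$ by $\theta^i$, we get
$\|\sum_l\nu_lT_{\theta_l}v_j-q'\|_2\le\eta q'$. Set
$\xi=\sum_l\nu_lu(Y^{\theta_l})/q'$. It has the required conditional mean and
bounded entries. It is $O(1/s)$-Lipschitz in $(Z^*,Z^{**})$, because each
$Y^\theta$ is $1$-Lipschitz in these variables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lln}]
For $S\in[n]^k$ let
$\Gamma_S=(\partial_SG(Y),\nabla\partial_SG(Y))\in\R^{1+n}$. Differentiating
$G(y)=x_1F(x\circ y-s\one)$ gives
\[
x_1\big(V(U),\,x\circ\nabla V(U)\big)=\sum_SA_Sx_S\Gamma_S=:R(x,Y),
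\]
and likewise for $x'$. We must show that $\E\|R(x,Y)-R(x',Y)\|^2\to0$. This
quantity is twice the least mean-square error in estimating $R(x,Y)$ from
$(Y,\tilde Y)$. So it suffices to find a consistent, possibly randomized,
estimator. The case $k=0$ is trivial.

Using independent randomness, split $\tilde Y$ into $k$ conditionally independent
observations of amplitude $as/\sqrt k$. Fix $\eta\in(0,1)$. Apply
Lemma~\ref{le:emul} to these observations in turn, obtaining vectors $\xi^{(i)}$
and constants $\Lambda_i$. At step $i$ use the accuracy $\eta/\Lambda_{<i}$, where
$\Lambda_{<i}=\Lambda_1\cdots\Lambda_{i-1}$. Define
\[
R_i=\sum_SA_S\Gamma_S\;\xi^{(1)}_{S_1}\cdots\xi^{(i)}_{S_i}\,
x_{S_{i+1}}\cdots x_{S_k}.
\]
Then $R_0=R(x,Y)$, and $R_k$ is an estimator.

Fix $i$, and put $a_j^2=\sum_{S:S_i=j}A_S^2$ and
$d_j^2=\sum_{S:S_i=j}\|\Gamma_S\|^2$. The $a_j$ are deterministic, with
$\sum_ja_j^2=O(1)$. By Lemma~\ref{le:smooth}, $\sum_jd_j^2=O(1)$ pointwise and
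$\max_j\E d_j^2=o(s^2)$. We can write
\[
R_i-R_{i-1}=\sum_jw_j\big(\xi^{(i)}_j-x_j\big),\qquad
\|w_j\|\le\Lambda_{<i}\,a_jd_j,
\]
where the vectors $w_j$ depend only on $x$, $Y$ and
$\xi^{(1)},\dots,\xi^{(i-1)}$. Let $\bar\xi=\E[\xi^{(i)}|x,Y]$. The Gaussian
Poincar\'e inequality, applied to each component in the noise of the $i$th step,
gives
\[
\E\Big\|\sum_jw_j(\xi^{(i)}_j-\bar\xi_j)\Big\|^2
\le\frac{\Lambda_i^2}{s^2}\sum_j\E\|w_j\|^2=o(1).
\]
The Cauchy--Schwarz inequality gives
\[
\E\Big\|\sum_jw_j(\bar\xi_j-x_j)\Big\|^2
\le\Lambda_{<i}^2\,\E\Big[\sum_jd_j^2\cdot\sum_ja_j^2(\bar\xi_j-x_j)^2\Big]
=O(\eta^2).
\]
Hence $\limsup\E\|R_k-R_0\|^2=O(\eta^2)$, with a constant independent of $\eta$.
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:poinc}]
Let $\Phi(v)=\log\sum_{c\in\cC}e^{\langle v,c\rangle}$. By Bayes' formula, the
density of $(Y,\tilde Y)$ given $(x,x')$ is proportional to
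\[
\exp\Big(-\frac{\|y\|^2+\|\tilde y\|^2}{2}
+\langle sy+as\tilde y,\,x+x'\rangle-\Phi(sy+as\tilde y)\Big).
\]
Since $\Phi$ is convex, this law satisfies the Poincar\'e inequality of
Lemma~\ref{le:gauss}(a). Multiplying $y$ and $\tilde y$ entrywise by the codeword
$x\circ x'$ preserves the density and exchanges $U$ and $U'$. So $p(U')-p(U)$ has
conditional mean zero. Its gradient in $y$ is
$x'\circ\nabla p(U')-x\circ\nabla p(U)$, and it does not depend on $\tilde y$.
Apply the Poincar\'e inequality and average over $(x,x')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:rigid}]
It suffices to prove the limit along an arbitrary free ultrafilter, and all limits
in $n$ below are taken along it. Apply Lemma~\ref{le:coord} to $F$. It gives
polynomials $P=(P_i)$ of degrees $k_i$ and a function $f$ with $\E f\ge q$. Write
$f^\alpha=\partial^\alpha f$, and set
\[
\sigma_n=x_1x_1',\qquad\Delta_i=x'\circ\nabla P_i(U')-x\circ\nabla P_i(U).
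\]
Each entry of
$\big(P(U),P(U'),\sigma_n,(\langle\Delta_i,\Delta_j\rangle)_{i,j}\big)$ has
bounded moments of every order. This array therefore converges in law, with all
joint moments, to some $(\zeta,\zeta',\sigma,Q)$. Each of $\zeta$ and $\zeta'$ is
a sequence of independent standard Gaussians.

Let $\mathcal K$ be the Hilbert space with norm
$\|v\|_{\mathcal K}^2=\sum_ik_iv_i^2$, and let $Q(v)=\sum_{i,j}Q_{ij}v_iv_j$. By
Lemma~\ref{le:coord}(a), almost surely $0\le Q(v)\le4\|v\|_{\mathcal K}^2$ for all
finitely supported $v$. Hence $Q$ extends to a bounded nonnegative form on
$\mathcal K$. Lemma~\ref{le:poinc} with $p=\sum_iv_iP_i$ gives, for finitely
supported $v$ and then by continuity,
\begin{equation}\label{eq:limpoinc}
\E\big(\langle v,\zeta'\rangle-\langle v,\zeta\rangle\big)^2\le\E Q(v)
\qquad\text{for every deterministic }v\in\mathcal K .
\end{equation}
Here $\langle v,\zeta\rangle=\sum_iv_i\zeta_i$.

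\emph{Step 1: the limit of Lemma~\ref{le:lln}.} Each $V=\cD^\alpha F$ has the form
required there. By Lemma~\ref{le:coord}(b), $V$ and its gradient are approximated
in mean square by $p_r(P)$ and its gradient, where $p_r=\partial^\alpha f^{[r]}$.
Letting $n\to\infty$ and then $r\to\infty$ in the first statement of
Lemma~\ref{le:lln} gives
\begin{equation}\label{eq:odd}
f^\alpha(\zeta')=\sigma f^\alpha(\zeta)\quad\text{almost surely, for every }\alpha.
\end{equation}
For the gradients, let $V_r=p_r(P)$. The chain rule gives
\begin{align*}
\sigma_n\sum_i\partial_ip_r(P(U))\,\Delta_i
={}&\big[x'\circ\nabla V_r(U')-\sigma_n\,x\circ\nabla V_r(U)\big]\\
&-\sum_i\big[\partial_ip_r(P(U'))-\sigma_n\partial_ip_r(P(U))\big]\,
x'\circ\nabla P_i(U').
\end{align*}
As $n\to\infty$, the mean squared norm of the left side tends to
$\E Q(\nabla p_r(\zeta))$. By Lemma~\ref{le:coord}(a), that of the last sum tends
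to $\E\|\nabla p_r(\zeta')-\sigma\nabla p_r(\zeta)\|_{\mathcal K}^2$. Now let
$r\to\infty$. By \eqref{eq:decay}, $\nabla p_r\to\nabla f^\alpha$ in mean square
in $\mathcal K$. The last sum then vanishes by \eqref{eq:odd}, and the first
bracket vanishes by the second statement of Lemma~\ref{le:lln}. Therefore
\begin{equation}\label{eq:null}
Q(\nabla f^\alpha(\zeta))=0\quad\text{almost surely, for every }\alpha .
\end{equation}

\emph{Step 2: deterministic null directions.} By \eqref{eq:decay}, the Hermite
coefficients of the $\mathcal K$-valued function $\nabla f$ decay exponentially,
so Lemma~\ref{le:cont} applies to it. The null space of $Q$ is a closed subspace
of $\mathcal K$. By \eqref{eq:null} and Lemma~\ref{le:cont}, it almost surely
contains all the deterministic vectors $v^\alpha=\E\nabla f^\alpha$. Then
\eqref{eq:limpoinc} gives
$\langle v^\alpha,\zeta'\rangle=\langle v^\alpha,\zeta\rangle$ almost surely.

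\emph{Step 3: conclusion.} Let $\mathcal V$ be the closed span of the $v^\alpha$
in $\ell^2$. For $l\ge1$, the kernel of $f^\alpha$ in the $l$th Wiener chaos is
the symmetric tensor $\E\nabla^lf^\alpha/l!$. Fixing all but one of its indices
gives a vector of $\mathcal V$, so the tensor lies in $\mathcal V^{\otimes l}$.
Hence $f^\alpha$ is an $L^2$ limit of polynomials in the variables
$\langle v^{\alpha'},\cdot\rangle$. By Step 2, $f^\alpha(\zeta')=f^\alpha(\zeta)$.

Comparing with \eqref{eq:odd}, all $f^\alpha(\zeta)$ vanish on the event
$\{\sigma=-1\}$. If this event had positive probability, Lemma~\ref{le:cont}
applied to $f$ would give $\E f=0$. But $\E f\ge q$, so $\P[\sigma=-1]=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:diff}]
Let $\delta=K^{-1/5}$ and $B=\{s:h((1-\delta)s)-h(s)>K^{-1/10}\}$. Since $h$ is
monotone with values in $[0,1]$,
\[
\int_0^\infty\big(h((1-\delta)s)-h(s)\big)\frac{ds}{s}\le-\log(1-\delta)\le2\delta,
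\]
which bounds the measure of $B$. Fix $s$ as in the statement, write $h=h(s)$ and
$\ell=\ell(s)$, and put
\[
D=\frac{s\,\ell'(s)}2,\qquad
k=\Big\lfloor\min\Big\{\sqrt\ell,\frac{\log K}{25\ell}\Big\}\Big\rfloor\ge2,\qquad
\theta=e^{-1/k}.
\]
It suffices to show that $D\ge k\ell/288$. We take $\ell_0$ and $K_0$ large
without further comment.

Let $p_j(z)=(1-\mu^s_j(s\one+z))/2\in[0,1]$ and $\varphi_j=T_\theta p_j$. The
vector $p$ is the gradient of a function $\psi$ that is invariant under the
automorphisms. Lemma~\ref{le:basic} gives
\begin{equation}\label{eq:p}
\E p_j=\frac h2,\qquad\E p_j^2=\frac h4,\qquad
\E\|\nabla p_j\|^2=\frac{Dh}4,\qquad|\partial_jp_j|\le2sp_j .
\end{equation}
For $k$-subsets $S\subset[n]$ put $g_S=\partial_ST_\theta\psi$. We bound
$\Sigma=\sum_S\|T_\theta g_S\|_2^2$ from both sides, after a preliminary estimate.

\emph{Step 1: approximate independence.} We claim that, for every
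automorphism-invariant law of a random $k$-subset $S$,
\begin{equation}\label{eq:kwise}
\E_S\,\E\prod_{j\in S}\varphi_j\le h^k .
\end{equation}
Order $S$ uniformly at random. By double transitivity, given $S_1=i$, each other
entry is uniform on $[n]\setminus\{i\}$. Let
$\Pi_i(z)=\E_S[\prod_{l\ge2}\varphi_{S_l}(z)\mid S_1=i]$. Define $\tilde\Pi_i$ in
the same way, with the map $u$ of Lemma~\ref{le:lip} in place of $\mu^s$. Since
$s\notin B$, we have $\|\Pi_i-\tilde\Pi_i\|_2\le kK^{-1/20}$. By the uniformity of
the entries and Cauchy--Schwarz, $\tilde\Pi_i$ has Lipschitz constant at most
$k/(\delta^2s\sqrt n)\le kK^{-1/10}$. By the Poincar\'e inequality, $\Pi_i$ thus
has standard deviation at most $2kK^{-1/20}$, and
\[
\E[\varphi_i\Pi_i]\le\frac h2\,\E\Pi_i+2kK^{-1/20}.
\]
Average over $i$ and repeat with the remaining entries, whose law is again
invariant. The left side of \eqref{eq:kwise} is then at most
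$(h/2)^k+2k^2K^{-1/20}$. Since $h^k\ge K^{-1/25}$ and $k\le\log K$, the claim
follows.

\emph{Step 2: the lower bound.} Let $\psi_\alpha$ be the orthonormal Hermite
coefficients of $\psi$, and let $N_0=\sum_\alpha|\alpha|\psi_\alpha^2=nh/4$. Draw
a pair $(\alpha,j)$ with probability $\alpha_j\psi_\alpha^2/N_0$. By \eqref{eq:p}
and hypercontractivity,
\[
\E(|\alpha|-1)=D,\qquad\E(\alpha_j-1)\le4s^2,\qquad
\E\,2^{1-|\alpha|}\le\frac{\|p_1\|_{3/2}^2}{\|p_1\|_2^2}\le2h^{1/3}.
\]
The last bound gives $\P[|\alpha|\le\ell/3]\le(2/e)^{\ell/3}\le1/8$, so $D\ge1$.
The first two then give $\P[|\alpha|>9D]\le1/8$ and $\P[\alpha_j\ge2]\le1/8$.
Given $\alpha$, the index $j$ has law $\alpha_j/|\alpha|$. So the event that
$\alpha_j=1$, $|\alpha|>\ell/3$, and $\alpha$ has fewer than $k$ nonzero entries
has probability at most $3k/\ell\le1/8$. Thus, with probability at least $1/2$,
$\alpha$ has at least $k$ nonzero entries and $|\alpha|\le9D$. Consequently
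\begin{equation}\label{eq:lower}
\Sigma\ge\sum_S\|\partial_ST_\theta^2\psi\|_2^2
=\sum_\alpha\theta^{4|\alpha|}\psi_\alpha^2\sum_S\prod_{j\in S}\alpha_j
\ge\frac{e^{-36D/k}}{18D}\,N_0 .
\end{equation}

\emph{Step 3: the upper bound.} Let $E_S$ be the event that $\varphi_j\ge\sqrt h$
for all $j\in S$. For $j\in S$, Gaussian integration by parts gives
\[
g_S(z)=\theta\Big(\frac{\theta^2}{1-\theta^2}\Big)^{(k-1)/2}
\E\Big[p_j\big(\theta z+\sqrt{1-\theta^2}Z\big)\prod_{l\in S\setminus\{j\}}Z_l\Big].
\]
We have $\theta^2/(1-\theta^2)\le k/2$. By hypercontractivity, a $[0,1]$-valued
function of mean $\varphi$ has squared Hermite coefficients of degree $k-1$
summing to at most $2^{k-1}\varphi^{4/3}$. So
$\sum_{S\ni j}g_S^2\le k^k\varphi_j^{4/3}$ pointwise, and
\begin{equation}\label{eq:off}
\sum_S\|g_S1_{E_S^c}\|_2^2
\le k^k\sum_j\E\big[\varphi_j^{4/3}1_{\{\varphi_j<\sqrt h\}}\big]
\le2k^kh^{1/6}N_0 .
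\end{equation}
On $E_S$, hypercontractivity and H\"older's inequality give
\[
\|T_\theta(g_S1_{E_S})\|_2^2\le\|g_S\|_2^2\,\P[E_S]^{\tanh(1/k)} .
\]
Also
$\sum_S\|g_S\|_2^2\le\sum_\alpha\theta^{2|\alpha|}\psi_\alpha^2|\alpha|^k/k!
\le k^kN_0$. The law on sets $S$ proportional to $\|g_S\|_2^2$ is invariant. Under
it, \eqref{eq:kwise} and Markov's inequality give $\E_S\P[E_S]\le h^{k/2}$. By
Jensen's inequality and $k\tanh(1/k)\ge2/3$,
\begin{equation}\label{eq:on}
\sum_S\|T_\theta(g_S1_{E_S})\|_2^2\le k^kh^{1/3}N_0 .
\end{equation}
Since $k\le\sqrt\ell$, the bounds \eqref{eq:off} and \eqref{eq:on} give
$\Sigma\le6k^kh^{1/6}N_0\le h^{1/7}N_0$.

Comparing with \eqref{eq:lower}, we get $36D/k+\log(18D)\ge\ell/7$. If
$D\le\ell^2$, then $\log(18D)\le\ell/56$, and so $D\ge k\ell/288$. If $D>\ell^2$,
the same bound is immediate.
\end{proof}

\section{Postponed proofs of Section~\ref{sec:mle}}\label{app:mle}

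\begin{proof}[Proof of Lemma~\ref{le:transfer}]
Send a random sign of mean $v$ through a BMS channel $W$. The mutual information
is $\E[\chi(t)-\chi(vt)]\ge(1-v^2)C(W)$. On the Gaussian channel of amplitude $s$
it is at most $(1-v^2)s^2/2$. So if $C(W)\ge s^2/2$, then $W$ is more capable than
the Gaussian channel in the sense of \cite{KM}. For independent channels on the
coordinates,
\[
I(x;Y)=I(x;Y_{-j})+I(x_j;Y_j|Y_{-j}),
\]
where $Y_{-j}$ omits coordinate $j$. Exchanging the channels one coordinate at a
time shows that $H(x|Y)$ is no larger on $W$ than on the Gaussian channel.

Now let $Y$ be the output of $W_n$. Obtain $Y^e$ from it by erasing each entry
independently with probability $e$. For $e_0=1-\beta^{-1/2}$, the resulting channel
has capacity at least $\sqrt\beta\lambda_n/(2n)$. By the comparison above,
Theorem~\ref{th:sym}(ii) and Lemma~\ref{le:basic}(c),
\[
H(x|Y^{e_0})=O(K^{1-b}\log K),\qquad b=b(\sqrt\beta).
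\]
On the other hand,
\[
\frac{d}{de}H(x|Y^e)=\sum_jI(x_j;Y_j|Y^e_{-j})
\ge C(W_n)\sum_j\E\Var(x_j|Y^e_{-j})\ge\log M\cdot\E\Var(x_1|Y).
\]
Integrating over $[0,e_0]$ gives $\E\Var(x_1|Y)=O(K^{-b}\log K)$. Since
$\P[x_j'\ne x_j]=\frac12\E\Var(x_1|Y)$, the first bound holds with $b'=b/2$.

The posterior probability of $c\circ x$ is at most $1$, and at most the likelihood
ratio of $c\circ x$ to $x$. It is therefore at most the square root of that ratio.
Taking expectations,
\[
\P[x'=c\circ x]\le\big(\E\sqrt{1-t^2}\big)^{w(c)}\le\exp\big(-w(c)\,\E t^2/2\big).
\]
Finally $\chi(t)\le t^2\log2$, so \eqref{eq:cap} gives $\E t^2\ge K/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:converse}]
Given $X$, the likelihood ratio of $Y$ against pure noise equals
$\exp(\lambda/2+\sqrt\lambda\langle X,Z\rangle)$. Under pure noise, any estimator
equals $X$ with probability at most $1/M$. By a change of measure,
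\[
\P[\hat X=X]\le\P[\langle X,Z\rangle>t]+M^{-1}\exp(\lambda/2+t\sqrt\lambda).
\]
For $\lambda=\beta\lambda_n$ and $t=\lambda_n^{1/4}$, both terms tend to zero.
\end{proof}

\section{Useful lemmas}\label{app:lemmas}

\begin{lemma}\label{le:basic}
Let the code be transitive, let $Y=sx+Z$, and let $x'$ be a posterior sample.
\begin{enumerate}
\item[(a)] $\mu^s(c\circ y)=c\circ\mu^s(y)$ for $c\in\cC$, and
$\partial_j\mu_i^s(y)=s\Cov(x_i,x_j|Y=y)$. Moreover
$\E[x_j\mu^s_j(Y)]=\E[\mu_j^s(Y)^2]=1-h(s)$ and $\P[x_j'\ne x_j]=h(s)/2$.
\item[(b)] $I(x;Y)=n\int_0^st\,h(t)\,dt$ and $h'(s)=-2s\sum_j\kappa_j(s)$.
\item[(c)] $H(x|Y)\le K\,H_b(h(s)/2)$, where $H_b$ is the binary entropy.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Bayes' formula, the group structure and transitivity. In
particular, quantities invariant under multiplication by codewords may be computed
with $x=\one$. Part (b) is the I-MMSE relation \cite{GSV} together with the
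identity $\frac{d}{d(s^2)}\E\operatorname{tr}\Cov(x|Y)
=-\E\operatorname{tr}(\Cov(x|Y)^2)$ \cite{PP}. For (c), some $K$ coordinates
determine the codeword. Apply Fano's inequality to each of them, with the estimate
$x_j'$.
\end{proof}

\begin{lemma}\label{le:lip}
Let the code be transitive, $s>0$ and $\delta\in(0,1)$. There is a
$(\delta^2s)^{-1}$-Lipschitz map $u\colon\R^n\to[-1,1]^n$ that commutes with
automorphisms and with multiplication by codewords, such that for $Y=sx+Z$ and all
$j$,
\begin{align*}
\E[x_ju_j(Y)]&\ge1-h((1-\delta)s)-2\delta,\\
\E\big(u_j(Y)-\mu_j^s(Y)\big)^2&\le2\big(h((1-\delta)s)-h(s)\big)+4\delta .
\end{align*}
\end{lemma}
\begin{proof}
The function $\phi(y)=s^{-1}\log\E e^{s\langle x,y\rangle}$ is convex and
$\sqrt n$-Lipschitz, with gradient $\mu^s$. Let $L=(\delta^2s)^{-1}$, let
$\phi_L(y)=\min_w\{\phi(w)+\frac L2\|y-w\|^2\}$ be the Moreau envelope \cite{Mor},
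and let $u=\nabla\phi_L$. Then $\phi_L$ is convex, $u$ is $L$-Lipschitz and has
the stated symmetries, and $\phi-\frac n{2L}\le\phi_L\le\phi$. At the minimizer
$w$ we have $u(y)=L(y-w)=\mu^s(w)\in[-1,1]^n$. Monotonicity of $\mu^s$ gives
$\langle\mu^s(y)-u(y),u(y)\rangle\ge0$, so $\|u(y)\|\le\|\mu^s(y)\|$.

Let $\mathrm{KL}(t)$ be the divergence of the law of $tx+Z$ from that of $Z$. By
Lemma~\ref{le:basic}(b), it equals $n\int_0^tv(1-h(v))\,dv$. Put $s'=(1-\delta)s$.
The log-likelihood ratio at amplitude $s$ is $s\phi-ns^2/2$. Its mean is
$\mathrm{KL}(s)$ at amplitude $s$, and at most $\mathrm{KL}(s')$ at amplitude $s'$
by Gibbs' inequality. Thus
\[
s\,\E[\phi(sx+Z)-\phi(s'x+Z)]\ge\mathrm{KL}(s)-\mathrm{KL}(s')
\ge n\,\delta s\,s'(1-h(s')).
\]
By convexity of $\phi_L$,
\[
\E\langle x,u(Y)\rangle\ge\frac{\E[\phi_L(sx+Z)-\phi_L(s'x+Z)]}{\delta s}
\ge n(1-\delta)(1-h(s'))-\frac{n\delta}{2}.
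\]
By transitivity this gives the first bound. The second follows from
$\E\|u-\mu^s\|^2\le2\E\|\mu^s\|^2-2\E\langle x,u\rangle$.
\end{proof}

For a symmetric tensor $A$ of order $k$, let $I_k(A)$ be the corresponding element
of the $k$th Wiener chaos, so that $\|I_k(A)\|_2^2=k!\|A\|^2$. Other tensors are
symmetrized first. We write $A\otimes_rA'$ for the contraction over $r$ indices.

\begin{lemma}[Standard Gaussian facts \cite{BL,NoP}]\label{le:gauss}\hfill
\begin{enumerate}
\item[(a)] If a law has density proportional to $e^{-\|y\|^2/2-\Psi(y)}$ with
$\Psi$ convex, then $\Var g\le\E\|\nabla g\|^2$ under this law.
\item[(b)] $\|T_\rho g\|_2\le\|g\|_{1+\rho^2}$. On polynomials of bounded degree,
the norms $\|\cdot\|_p$, $2\le p<\infty$, are equivalent, uniformly in the
dimension.
\item[(c)] $I_k(A)I_l(A')=\sum_{r=0}^{\min(k,l)}r!\binom kr\binom lr
I_{k+l-2r}(A\otimes_rA')$.
\end{enumerate}
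\end{lemma}

\begin{lemma}\label{le:coord}
Fix $\rho\in(0,1)$, and let $F=F_n=T_\rho g_n$ with $\|g_n\|_2\le1$. Take limits in
$n$ along a free ultrafilter. There are at most countably many integers $k_i\ge1$,
bounded sequences of symmetric tensors $A_i=A_{i,n}$ of order $k_i$, and a
function $f=\sum_\alpha f_\alpha\He_\alpha/\sqrt{\alpha!}$ of independent standard
Gaussians, with $\E f=\lim\E F$ and
\begin{equation}\label{eq:decay}
\sum_\alpha\rho^{-2[\alpha]}f_\alpha^2\le1,\qquad[\alpha]:=\sum_ik_i\alpha_i .
\end{equation}
With $P_i=I_{k_i}(A_i)/\sqrt{k_i!}$ and
$\cD_i=\langle A_i,\nabla^{k_i}\rangle/\sqrt{k_i!}$, the following hold.
\begin{enumerate}
\item[(a)] The joint moments of $P=(P_i)$ tend to those of independent standard
Gaussians, and $\langle\nabla P_i,\nabla P_j\rangle\to k_i\delta_{ij}$ in every
$L^p$, $p<\infty$.
\item[(b)] Let $f^{[r]}$ consist of the Hermite terms of $f$ that have degree at
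most $r$ and involve only the first $r$ variables. For each $\alpha$, the function
$\cD^\alpha F-(\partial^\alpha f^{[r]})(P)$ and its gradient tend to zero in mean
square as $n\to\infty$ and then $r\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cW_k$ be the space of $L^2$-bounded sequences in the $k$th chaos, with inner
product $\lim\E[p_np_n']$, modulo null sequences. As an ultraproduct of Hilbert
spaces, it is a Hilbert space. The Wick product
$I_k(A)\diamond I_l(A')=I_{k+l}(A\otimes A')$ is a bounded bilinear map
$\cW_k\times\cW_l\to\cW_{k+l}$.

Call an element of $\cW_k$, $k\ge1$, \emph{primitive} if it is orthogonal to
$\cW_r\diamond\cW_{k-r}$ for all $0<r<k$. By induction on $k$, Wick products of
primitive elements span a dense subspace of $\cW_k$. So the chaos components of $F$
lie in the closed span of the Wick monomials in countably many primitive elements.
Orthonormalize these elements within each degree, and call the results $P_i$.

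For $0<r<k_i$, view $A_i$ as an $n^r\times n^{k_i-r}$ matrix. Testing primitivity
against its top singular vectors shows that its operator norm tends to zero. Write
$p\approx p'$ when two bounded sequences of polynomials of bounded degree satisfy
$\lim\|p-p'\|_2=0$. This relation is preserved by products (Lemma~\ref{le:gauss}(b)),
by Wick products and by the $\cD_i$. For all such sequences,
\[
P_ip\approx P_i\diamond p+\cD_ip,\qquad
\cD_i(p\diamond p')\approx(\cD_ip)\diamond p'+p\diamond\cD_ip',\qquad
\cD_iP_j\approx\delta_{ij}.
\]
The first relation is Lemma~\ref{le:gauss}(c), and the second is the Leibniz rule.
In both, each omitted term splits the indices of $A_i$ into two nonempty groups, so
it is bounded by a constant times one of the vanishing operator norms. The third
relation follows from orthonormality if $k_i=k_j$ and from the primitivity of $P_j$
if $k_i<k_j$. It is trivial if $k_i>k_j$.

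It follows that
\[
\cD_iP^{\diamond\alpha}\approx\alpha_iP^{\diamond(\alpha-e_i)},\qquad
P_iP^{\diamond\alpha}\approx P^{\diamond(\alpha+e_i)}
+\alpha_iP^{\diamond(\alpha-e_i)} .
\]
The second relation is the Hermite recurrence. Hence
$\He_\alpha(P)\approx P^{\diamond\alpha}\in\cW_{[\alpha]}$, and
$\cD_i(p(P))\approx(\partial_ip)(P)$ for each fixed polynomial $p$. In particular
$\lim\E\He_\alpha(P)=0$ for $\alpha\ne0$, which gives the Gaussian moments. Let
$\mathcal N$ multiply the $k$th chaos by $k$. Since
$P_iP_j\approx P_i\diamond P_j+\delta_{ij}$,
\[
2\langle\nabla P_i,\nabla P_j\rangle=(k_i+k_j-\mathcal N)(P_iP_j)
\approx2k_i\delta_{ij}.
\]
This proves (a).

The elements $\He_\alpha(P)/\sqrt{\alpha!}$ with $[\alpha]=k$ are orthonormal in
$\cW_k$, and the $k$th component of $F$ lies in their closed span. Let $f_\alpha$
be its coefficients. Then $F=T_\rho g_n$ gives \eqref{eq:decay}. The $k$th
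component of $F$ has norm at most $\rho^k$ for all $n$. So for each fixed $l$,
\[
\lim_n\big\|(1+\mathcal N)^{l}\big(F-f^{[r]}(P)\big)\big\|_2^2
=\sum_{\alpha\text{ not in }f^{[r]}}(1+[\alpha])^{2l}f_\alpha^2,
\]
which tends to zero as $r\to\infty$. For $l=[\alpha]+1$, the norm
$\|(1+\mathcal N)^lV\|_2$ bounds the $L^2$ norms of $\cD^\alpha V$ and
$\nabla\cD^\alpha V$, up to a constant independent of $n$. Together with
$\cD^\alpha(f^{[r]}(P))\approx(\partial^\alpha f^{[r]})(P)$, this proves (b).
\end{proof}

\begin{lemma}\label{le:cont}
Let $\zeta$ be a finite or infinite sequence of independent standard Gaussians. Let
$\phi(\zeta)$ take values in a separable Hilbert space, with orthonormal Hermite
coefficients satisfying $\sum_\alpha t^{|\alpha|}\|\phi_\alpha\|^2<\infty$ for some
$t>1$. Then, almost surely, the closed span of the vectors
$\partial^\alpha\phi(\zeta)$ contains $\E\,\partial^{\alpha'}\phi$ for every
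$\alpha'$.
\end{lemma}
\begin{proof}
The derivatives of $\phi$ satisfy the hypothesis with a smaller $t$, so it suffices
to treat $\alpha'=0$. Fix $r$. The function $\phi$ is the image of a
square-integrable function under $T_{1/\sqrt t}$ acting on the first $r$ variables.
So for almost every $\zeta_{>r}$, the map $z\mapsto\phi(z,\zeta_{>r})$ is entire,
and its derivatives are versions of the corresponding $\partial^\alpha\phi$. Its
Taylor series at $\zeta_{\le r}$ shows that all its values lie in the closed span.
Integrating over $z$, so does $\E[\phi|\zeta_{>r}]$. As $r\to\infty$, this converges
to $\E\phi$ in mean square, hence almost surely along a subsequence.
\end{proof}

\end{document}
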